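# Pointwise Inference on Nonlinear Programs under a Polynomial Minorant: A Sharp Smoothness Threshold for Root-$N$ Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence intervals for the value of a finite-dimensional nonlinear program whose objective and constraints are estimated moments. Two numbers determine how short a pointwise valid interval can be: the Hölder smoothness $s>1$ of the moment functions, and the degree $m$ of a polynomial minorant around the set of optimal solutions. If $s>m$, we construct an estimator that is $\sqrt N$-asymptotically normal at every fixed distribution. Its Wald intervals are asymptotically valid, and exact when the limiting variance is positive. Convexity, uniqueness, Lagrange multipliers and constraint qualifications are not required, and $m$ need not be known. If $s\le m$, there is a one-parameter Gaussian model in which every pointwise valid interval has length at least of order $N^{-1/(2m)}$ at some parameter value. The positive result rests on a new optimality condition: when $s>m$, some optimal solution is a simple zero of polynomial equations in the derivatives of order less than $\lfloor m\rfloor$. For infinitely smooth programs with a unique solution, we give an explicit algorithm, which is uniformly valid under a separation condition.

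## 1 Introduction

We consider confidence intervals for the value of the program
$$
v_0=\max\{g_0(x)\mid x\in\Theta,\ g_1(x)\le0,\dots,g_p(x)\le0\},\tag{1.1}
$$
where $\Theta\subseteq\mathbb R^d$ is a closed box and $g=(g_0,\dots,g_p)$ is known only through an estimator $\hat g$. In the leading case, $g(x)=\mathrm E\,\gamma(W,x)$ and $\hat g$ is the average of $\gamma(W_i,\cdot)$ over $N$ i.i.d. observations. Bounds on a scalar parameter in a moment inequality model have this form.

For linear programs (LPs), Budanova and Mbakop (2026), henceforth BM, obtain pointwise valid intervals of length $O_p(N^{-1/2})$ whenever the value is finite. Their result needs no constraint qualification because an LP with a finite value always has a dual solution and always satisfies the linear error bound of Hoffman (1952). Both properties can fail for nonlinear programs. The program $\max\{x\mid x^3\le\mu\}$ has no Lagrange multiplier at $\mu=0$, and its sample value converges at the rate $N^{-1/6}$. We ask when the conclusion of BM survives such failures.

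Let $\mathcal O$ be the set of optimal solutions. It is the zero set of the residual
$$
r(x)=\max\{0,\ v_0-g_0(x),\ g_1(x),\dots,g_p(x)\}.
$$
On a compact $\Theta$, the program has a *polynomial minorant of degree* $m\ge1$ if
$$
\operatorname{dist}(x,\mathcal O)^m\le C\,r(x)\qquad\text{for all }x\in\Theta.\tag{1.2}
$$
LPs have $m=1$, and every real-analytic program has some finite $m$. Cusps, tangencies and singular Hessians are all allowed. Under (1.2), a slightly relaxed sample program estimates $v_0$ at essentially the rate $N^{-1/(2m)}$.

Our main result determines when this rate can be improved. Consider i.i.d. designs on a compact $\Theta$ that satisfy (1.2), with $\mathcal O$ in the interior of $\Theta$, and in which $\gamma(W,\cdot)$ has a square-integrable Hölder norm of order $s$. The shortest length that a pointwise valid interval can achieve throughout this class is as follows.

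| Smoothness | Order of the length | Result |
|---|---|---|
| $s>m$ | $N^{-1/2}$ | Theorem 5.6 |
| $1<s\le m$ | $N^{-1/(2m)}$, up to an arbitrarily slowly diverging factor | Theorem 5.7 |

There is no intermediate regime. With $m=3$, Lipschitz second derivatives leave the rate at $N^{-1/6}$, whereas third derivatives with any positive Hölder exponent give $N^{-1/2}$ and a Gaussian limit.

The main step is a deterministic statement, Proposition 3.1. When $s>m$, the degeneracy of the program leaves exact algebraic relations among the derivatives of $g$. These relations always suffice to locate some optimal solution as a zero with nonsingular Jacobian. We select such a system from the data by a sequence of feasibility checks and apply the delta method to it. Theorem 5.6 also covers unbounded $\Theta$ and estimators other than sample means.

Like the baseline theorem of BM, this guarantee is pointwise in the data-generating process (DGP). In general it cannot be made uniform (Remark 5.8), and the usual cautions about inference after selection apply (Leeb and Pötscher, 2005). The general procedure searches a countable list and is meant to establish what is attainable. For infinitely smooth programs with a unique solution, Section 5.1 replaces the search by $d$ rounds of explicit threshold tests. That algorithm is uniformly valid under a separation condition, and it reproduces the plug-in estimator under the classical regularity conditions. We report no simulations.

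**Related literature.** For LPs, exact pointwise inference is obtained by Voronin (2025) and by Chen et al. (2026, as described in BM). Related tests for estimated linear systems are given by Goff and Mbakop (2025), Cox, Shi and Shimizu (2025) and Bai et al. (2026). Our contribution concerns the nonlinear case.

Existing root-$N$ theory for (1.1) with estimated nonlinear constraints relies on constraint qualifications or similar conditions; see Shapiro (1991), Chernozhukov, Hong and Tamer (2007) and Bugni, Canay and Shi (2017). Kaido, Molinari and Stoye (2022) show that several of these conditions amount to the Mangasarian–Fromovitz qualification. They also note that the minorants used for moment inequalities have degree one. Condition (1.2) is the minorant of Chernozhukov, Hong and Tamer, applied to the inequalities that define $\mathcal O$ and with its degree left free. It excludes infinitely flat objectives, so it is not implied by a constraint qualification.

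In point-identified models, a singular Jacobian slows the usual estimators (Rotnitzky et al., 2000; Dovonon and Hall, 2018). The closest statistical antecedents of our method are Lee and Liao (2018) and Sentana (2024), who restore the root-$N$ rate by using a rank failure of known form as additional moment conditions. Here the form and the order of the failure are unknown, and the solution need not be unique. A similar gap between pointwise and uniform rates occurs in finite mixtures (Heinrich and Kahn, 2018).

Several tools come from other fields. Adding derivatives to regularize a singular zero is known as deflation (Leykin, Verschelde and Zhao, 2006; Hauenstein and Wampler, 2013), and Section 5.1 is a statistical version of it. Thom (1967) showed that the zero set of $C^\infty$ functions obeying a Łojasiewicz inequality has smooth points. Wilkie (1996) represents points as nonsingular zeros of systems from a countable family. To our knowledge, the corresponding statement for optimization problems at the sharp finite smoothness $s>m$, in every dimension, is new. Our lower bounds use functions that are flat on a Cantor set, in the spirit of Whitney (1935), and category arguments like those of Dembo and Peres (1994).

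Section 2 gives examples. Section 3 states the optimality condition, Section 4 constructs the intervals, and Section 5 states their properties. Proofs are in the Appendix.

### 1.1 Notation

A box is a product of nondegenerate closed intervals, possibly unbounded. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\nabla$ for the Jacobian, so gradients are rows. The $k$-jet of $g$ at $x$ is
$$J^kg(x)=\bigl(x,(\partial^\beta g(x))_{|\beta|\le k}\bigr),$$
and $\mathcal J^k$ is the Euclidean space in which it lies. The norm $\|g\|_{\ell,B}$ is the supremum over $B$ of all derivatives of order at most $\ell$.

For $1<s<\infty$, the class $\mathcal H^s$ consists of functions with $\ell=\lceil s\rceil-1$ continuous derivatives, those of order $\ell$ being locally Hölder with exponent $s-\ell$. On a compact box it carries the usual Hölder norm. We set $\mathcal H^\infty=C^\infty$. The letters $c$ and $C$ denote positive constants, and $q_a$ is the standard normal $a$-quantile.

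## 2 Motivating Examples

**Example 2.1 (A cusp in an identified set).** Kaido, Molinari and Stoye (2022, Figure 1) illustrate irregular bounds with the population geometry
$$g_0(x)=x_2,\qquad g_1(x)=(x_2-1)^3+x_1,\qquad g_2(x)=(x_2-1)^3-x_1.$$
The solution is $x^*=(0,1)$, no multipliers exist, and (1.2) holds with $m=3$. Errors of size $N^{-1/2}$ in the levels of the constraints move the value by $N^{-1/6}$. However, $x^*$ also solves $g_1=0$ and $\partial_2^2g_1=0$, and this system has a nonsingular Jacobian. Its sample version estimates $v_0$ at the rate $N^{-1/2}$. The difficulty is to show that such a system always exists, and to find one without knowing $g$.

**Example 2.2 (Nonlinear counterfactual welfare).** In the dynamic entry model of BM (Example 2.2), the payoff vector lies in an estimated polytope. Welfare is affine in the payoffs only for special counterfactuals, to which BM restrict attention. With logit shocks and a unique stationary distribution, welfare under a general affine payoff counterfactual is an analytic function of the payoffs. Its bounds are therefore values of (1.1), and (1.2) holds for some unknown $m$.

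## 3 Alternative Characterization of the Inference Problem

Call a zero $x^*$ of a continuously differentiable map $\psi$ from $\mathbb R^d$ to $\mathbb R^d$ *simple* if $\nabla\psi(x^*)$ is nonsingular. The following result plays the role that duality plays for LPs.

**Proposition 3.1.** *For all integers $d\ge1$, $p\ge0$ and $k\ge1$, there is a finite set $\mathcal R$ of polynomials on $\mathcal J^{k-1}$, with rational coefficients, that has the following property.*

*Let $k\le m<k+1$ and let $g\in\mathcal H^s$ with $s>m$. Suppose that $\mathcal O$ is a nonempty subset of the interior of $\Theta$, and that each of its points has a neighborhood on which $\operatorname{dist}(\cdot,\mathcal O)^m\le Cr$ for some $C$. Then some $x^*\in\mathcal O$ is a simple zero of a system of $d$ equations, each of the form*
$$
R\bigl(J^{k-1}g(x)\bigr)=0\ \text{ with }R\in\mathcal R,\qquad\text{or}\qquad x_i=t\ \text{ with }t\in\mathbb Q.\tag{3.1}
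$$
*If $\mathcal O$ is finite, only equations of the first kind are needed.*

Thus $v_0=g_0(x^*)$, where $x^*$ is the solution of a regular, just-identified estimating equation.

The proof, in Appendix B, partitions $\mathcal J^{k-1}$ into finitely many manifolds, whose equations make up $\mathcal R$. Suppose these equations fail to detect a movement away from an optimal $x$ in some direction $u$. The partition is built so that there is then a curve in the direction $u$ along which $r=o(|t|^m)$. The minorant forces $u$ to be tangent to $\mathcal O$. Hence the only undetected directions are those along $\mathcal O$, and fixing some coordinates removes them.

## 4 Construction of confidence intervals

Let $\kappa_N\to\infty$ with $\kappa_N=O(\log N)$, and let $\tau_N=1/\log N$. The construction uses $s$, which determines the available derivatives of $\hat g$. It does not use $m$.

**Pilot estimate.** Let $\tilde v$ and $\tilde x$ be the value and a solution of
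$$
\max\{\hat g_0(x)\mid x\in\Theta,\ \|x\|_\infty\le\kappa_N,\ \hat g_j(x)\le\kappa_N/\sqrt N\text{ for }1\le j\le p\}.\tag{4.1}
$$

**Candidate systems.** A *candidate* consists of:

- an integer $\ell$ with $1\le\ell<s$;
- a polynomial map $P:\mathcal J^{\ell-1}\to\mathbb R^d$ with rational coefficients;
- a closed ball $B$ in the interior of $\Theta$, with rational center $a$ and rational radius $\varrho$.

There are countably many candidates, and we fix any enumeration of them. For a given candidate, put $\psi(x)=P(J^{\ell-1}g(x))$ and
$$
\Delta(g)=\min\Bigl\{\tfrac12-\sup_{x\in B}\|I-\nabla\psi(x)\|,\ \ \tfrac\varrho2-\|\psi(a)\|\Bigr\}.
$$
If $\Delta(g)>0$, the map $x\mapsto x-\psi(x)$ is a contraction of $B$ into itself, so $\psi$ has a unique zero $x(g)$ in $B$. Define $\hat\psi$, $\Delta(\hat g)$ and $x(\hat g)$ in the same way from $\hat g$.

**Selection.** Accept a candidate if
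$$
\Delta(\hat g)>\tau_N,\qquad \hat g_j(x(\hat g))\le\tau_N\ \text{ for }1\le j\le p,\qquad \hat g_0(x(\hat g))\ge\tilde v-\tau_N.\tag{4.2}
$$
Select the first accepted candidate among the first $N$, and set
$$\hat x=x(\hat g),\qquad\hat v=\hat g_0(\hat x).$$
If (4.1) is infeasible or no candidate is accepted, the output may be defined arbitrarily.

**One- and two-sided intervals.** Let $e_0$ be the unit vector that picks the coordinate $g_0(x)$ out of a jet. For the selected candidate, define
$$
\hat\lambda^\top=e_0^\top-\nabla\hat g_0(\hat x)\,[\nabla\hat\psi(\hat x)]^{-1}\,\nabla P\bigl(J^{\ell-1}\hat g(\hat x)\bigr),\qquad\hat\sigma^2=\hat\lambda^\top\hat V_\ell(\hat x)\hat\lambda,\tag{4.3}
$$
where $\hat V_\ell(x)$ estimates the asymptotic variance of $J^{\ell-1}\hat g(x)$. With $\widehat{se}=\max\{\hat\sigma,\tau_N\}/\sqrt N$ and $\alpha\in(0,1/2)$, the intervals are
$$
CI^U=(-\infty,\hat v+q_{1-\alpha}\widehat{se}],\qquad CI^L=[\hat v-q_{1-\alpha}\widehat{se},\infty),\qquad CI=[\hat v\pm q_{1-\alpha/2}\widehat{se}].\tag{4.4}
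$$

## 5 Statistical properties

Let $Q$ denote the DGP, and let $g\in\mathcal H^s$ with $1<s\le\infty$. The exponent $b$ below accommodates unbounded $\Theta$. For compact $\Theta$ we take $b=0$, and the inequalities in Assumption 5.1 reduce to (1.2). Known bounds on $x$ can be listed among the constraints, so interiority only requires $g$ to be defined slightly beyond them.

**Assumption 5.1.** The set $\mathcal O$ is nonempty and lies in the interior of $\Theta$. For some finite $m\ge1$, $b\ge0$ and $C$, and all $x\in\Theta$,
$$\min\{\operatorname{dist}(x,\mathcal O),1\}^m\le C(1+\|x\|)^b\,r(x),\qquad\|\nabla g_0(x)\|\le C(1+\|x\|)^b.$$

**Assumption 5.2.** We have $\hat g\in\mathcal H^s$ and $\sup_{x\in\Theta}(1+\|x\|)^{-b}\|\hat g(x)-g(x)\|=O_p(N^{-1/2})$. Moreover, $\|\hat g-g\|_{\ell,B}=O_p(N^{-1/2})$ for every integer $\ell<s$ and every closed ball $B$ in the interior of $\Theta$.

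**Assumption 5.3.** For every integer $1\le\ell<s$ and every interior point $x$,
$$\sqrt N\bigl(J^{\ell-1}\hat g(x)-J^{\ell-1}g(x)\bigr)\Rightarrow\mathcal N(0,V_\ell(x)).$$
The estimator $\hat V_\ell$ is positive semidefinite, and $\hat V_\ell(x_N)\xrightarrow{p}V_\ell(x)$ whenever $x_N\xrightarrow{p}x$.

The last assumption is used only when the limiting variance of $\hat v$ is zero. It can be dropped if $\tau_N$ in $\widehat{se}$ is replaced by a fixed positive number, at the cost of conservative coverage when the limiting standard deviation is below that number.

**Assumption 5.4.** If $\lambda^\top V_\ell(x)\lambda=0$, then $\lambda^\top(J^{\ell-1}\hat g(x)-J^{\ell-1}g(x))=O_p(N^{-a})$ for some $a>1/2$.

Let $\mathcal Q(s,m)$ be the class of i.i.d. designs $g=\mathrm E\,\gamma(W,\cdot)$ on a compact $\Theta$ that satisfy Assumption 5.1 with degree $m$ and have $\mathrm E\|\gamma(W,\cdot)\|_{\mathcal H^s}^2<\infty$. For $s=\infty$, the moment condition is imposed at every finite order.

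*Remark 5.5.* Assumptions 5.2–5.4 hold throughout $\mathcal Q(s,m)$, with $\hat V_\ell$ the sample covariance. For $|\beta|<s$, the function $\partial^\beta\gamma(W,x)$ is Hölder in $x$ with a square-integrable constant. These classes therefore have polynomial bracketing numbers and are Donsker (van der Vaart, 1998, Theorem 19.5). The sample covariance obeys a uniform law of large numbers. A centered sample mean with zero variance vanishes almost surely.

The three assumptions also hold if $g=G(\cdot,\mu)$ and $\hat g=G(\cdot,\hat\mu)$, where $\hat\mu$ is a twice continuously differentiable function of i.i.d. sample means with finite variance. Here $G$ may be infinitely differentiable with $\Theta$ compact, or polynomial with $\Theta$ arbitrary.

The inequalities of Assumption 5.1 hold for some $m$ and $b$ whenever $\mathcal O\neq\emptyset$ and either $g$ is analytic near a compact $\Theta$ (Bierstone and Milman, 1988, Theorem 6.4) or $g$ is polynomial (Bochnak, Coste and Roy, 1998, Section 2.6). In particular, every LP with a finite value is covered.

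**Theorem 5.6.** *Suppose that Assumptions 5.1–5.3 hold with $s>m$. Then there are $x^*\in\mathcal O$ and $\sigma\ge0$ such that $\sqrt N(\hat x-x^*)$ has a centered Gaussian limit and*
$$\sqrt N(\hat v-v_0)\Rightarrow\mathcal N(0,\sigma^2),\qquad\hat\sigma\xrightarrow{p}\sigma.$$
*Let $\hat C$ be any of the intervals in (4.4). Its finite endpoints equal $v_0+O_p(N^{-1/2})$, and*
$$
\lim_{N\to\infty}Q(v_0\in\hat C)=\begin{cases}1-\alpha&\text{if }\sigma>0,\\ 1&\text{if }\sigma=0\text{ and Assumption 5.4 holds.}\end{cases}
$$

The limits $x^*$ and $\sigma$ can depend on the enumeration, and no efficiency claim is made. Writing moment equalities as pairs of inequalities, the theorem also gives a root-$N$ normal estimator of the parameter in a point-identified GMM model. The Jacobian of that model may be singular in an unknown way, provided that $s>m$.

The next result shows that the condition $s>m$ cannot be relaxed, even to equality.

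**Theorem 5.7.** *Let $1<s\le m<\infty$.*

*(a) At every DGP in $\mathcal Q(s,m)$, the interval $[\tilde v\pm\kappa_N^2N^{-1/(2m)}]$ contains $v_0$ with probability tending to one.*

*(b) There are a known function $h$ on $\Theta=[-1,2]$ and a compact set $K\subset[0,1]$ such that, for each $v\in K$, the design $Q_v$ given by*
$$\gamma(W,x)=\bigl(x,\ h(x)-W\bigr),\qquad W\sim\mathcal N(h(v),1),$$
*belongs to $\mathcal Q(s,m)$ and has value $v$. Let $C_N$ be any closed intervals with $\liminf_NQ_v(v\in C_N)\ge1-\alpha$ for all $v\in K$. Then for every $\varepsilon>0$ there is $v\in K$ such that*
$$
\liminf_{N\to\infty}Q_v\Bigl(\operatorname{length}(C_N)\ge\tfrac13\varepsilon^{1/m}N^{-1/(2m)}\Bigr)\ge1-2\alpha-3\varepsilon.
$$

*Remark 5.8.* No amount of smoothness produces the same improvement for uniformly valid intervals. For odd $m\geq3$, the programs $\max\{x\in[-2,2]\mid x^m\le\mu\}$ with $|\mu|\le1$ satisfy (1.2) with a common constant. If $W\sim\mathcal N(\mu,1)$, the samples at $\mu=0$ and $\mu=\varepsilon/\sqrt N$ are within $\varepsilon$ in total variation. The two values differ by $\varepsilon^{1/m}N^{-1/(2m)}$. A uniformly valid interval must therefore have at least this length at $\mu=0$, with probability at least $1-2\alpha-\varepsilon-o(1)$.

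Theorem 5.6 cannot be strengthened in two further directions. The minorant cannot be dropped, and the root-$N$ rate does not extend from the value and one solution to the whole set $\mathcal O$.

**Proposition 5.9.** *(a) There is a family of i.i.d. designs for a convex program on a compact interval, with $\gamma(W,\cdot)$ bounded in every Hölder norm, on which no interval has both pointwise asymptotic coverage at least $1-\alpha>1/2$ and length $o_p(1)$ at every DGP.*

*(b) There is a family in $\mathcal Q(\infty,2)$ on which, for any $a>1/4$, no estimator of $\mathcal O$ has Hausdorff error $O_p(N^{-a})$ at every DGP.*

### 5.1 Explicit and Uniform Inference when the Solution Is Unique

Suppose that $s=\infty$ and $\mathcal O=\{x^*\}$. A suitable system can then be built one equation at a time.

Start from the list of functions $\Psi=(x_1,\dots,x_d)$ and the index set $\mathcal I=\{1,\dots,d\}$. For $i\in\mathcal I$, let $L_if$ be the Jacobian determinant of the current list with its $i$th entry replaced by $f$. In each of $d$ rounds, examine in lexicographic order the triples $(n,j,i)$ with $n\ge0$, $0\le j\le p$, $i\in\mathcal I$ and $(n,j)\ne(0,0)$. Stop at the first one for which
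$$
L_i^ng_j(x^*)=0\qquad\text{and}\qquad L_i^{n+1}g_j(x^*)\ne0.\tag{5.1}
$$
Replace the $i$th entry of $\Psi$ by $L_i^ng_j$, and remove $i$ from $\mathcal I$. We call this the *population run*. In Example 2.1 it returns $\Psi=(g_1,\,12(x_2-1))$.

The *sample run* uses $\hat g$ and $\tilde x$ in place of $g$ and $x^*$. It treats a number as zero when its absolute value is at most $\tau_N$, and it is abandoned if $n$ exceeds $N$. The final list has the form $\hat\psi=P(J^{\ell-1}\hat g)$. Let $\hat x$ be the zero of $\hat\psi$ nearest to $\tilde x$, set $\hat v=\hat g_0(\hat x)$, and use (4.3) and (4.4). Let $\sigma$ be the population counterpart of $\hat\sigma$.

**Theorem 5.10.** *Let $\mathcal Q$ be a class of i.i.d. designs on a compact $\Theta$ with $\sup_{Q\in\mathcal Q}\mathrm E_Q\|\gamma(W,\cdot)\|_{n,\Theta}^3<\infty$ for every $n$. Suppose there are $m\ge1$ and $c>0$ such that, for every $Q\in\mathcal Q$:*

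1. *$\mathcal O=\{x^*\}$, $\operatorname{dist}(x^*,\partial\Theta)\ge c$, and $r(x)\ge c\|x-x^*\|^m$ on $\Theta$;*
2. *each number examined in the population run is either zero or at least $c$ in absolute value;*
3. *$\sigma\ge c$.*

*Then each round of the population run stops with $n\le m$. Each interval $\hat C$ obtained from the sample run has finite endpoints $v_0+O_p(N^{-1/2})$ uniformly over $\mathcal Q$, and*
$$\sup_{Q\in\mathcal Q}\bigl|Q(v_0\in\hat C)-(1-\alpha)\bigr|\to0.$$
*If, at a given $Q$, the active constraints have independent gradients and strict complementarity and the second-order sufficient condition hold, then $\hat v$ equals the plug-in value with probability tending to one.*

Condition 2 holds automatically, for some $c$, at any single DGP. For an LP it separates both slacks and subdeterminants from zero, so it is not a relaxation of the uniformity conditions in BM.

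## 6 Conclusion

Under a polynomial minorant of degree $m$, pointwise root-$N$ inference on the value of a program is possible without constraint qualifications as soon as the moment functions have smoothness greater than $m$. At or below that threshold, the rate of the relaxed sample program cannot in general be improved. We leave open the efficient choice among valid systems, the finite-sample choice of thresholds, and a fast selection rule when the solution is not unique.

## Appendix A. Proofs of the Results in Section 5

We abbreviate "with probability tending to one" by w.p.a.1.

### A.1 Proof of Theorem 5.6

*Step 1: the pilot.* Any fixed point of $\mathcal O$ is feasible for (4.1) w.p.a.1, so $\tilde v\ge v_0-O_p(N^{-1/2})$. On the box in (4.1), $\|\hat g-g\|=O_p(\kappa_N^bN^{-1/2})$ uniformly. Hence $r(\tilde x)=O_p(\kappa_N^{b+1}N^{-1/2})$. The two inequalities of Assumption 5.1 then give
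$$
\operatorname{dist}(\tilde x,\mathcal O)+|\tilde v-v_0|=O_p\bigl(\kappa_N^{3b+1}N^{-1/(2m)}\bigr)=o_p(\tau_N).\tag{A.1}
$$
This step does not use $s>m$.

*Step 2: the selection.* Call a candidate *correct* if $\Delta(g)>0$ and $x(g)\in\mathcal O$. To see that one exists, take the system of Proposition 3.1, for which $\ell=\lfloor m\rfloor<s$. Multiply it by a rational matrix close to the inverse of its Jacobian at the simple zero. Then choose $\varrho$ small, and finally choose $a$ close enough to that zero.

Now fix any candidate. By Assumption 5.2, $\|\hat\psi-\psi\|_{1,B}=O_p(N^{-1/2})$, and so $\Delta(\hat g)=\Delta(g)+O_p(N^{-1/2})$. If $\Delta(g)\le0$, the first check in (4.2) fails w.p.a.1. If $\Delta(g)>0$, it succeeds w.p.a.1. In that case $\|\hat\psi(x)-\hat\psi(x')\|\ge\|x-x'\|/2$ on $B$, and therefore
$$
\|x(\hat g)-x(g)\|\le2\|\hat\psi(x(g))\|=O_p(N^{-1/2}).\tag{A.2}
$$
It follows that $\hat g(x(\hat g))=g(x(g))+O_p(N^{-1/2})$. If $x(g)\in\mathcal O$, the remaining checks succeed w.p.a.1 by (A.1). Otherwise $x(g)$ violates a constraint or has objective value below $v_0$, and one of the checks fails w.p.a.1.

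Only finitely many candidates precede the first correct one, so that candidate is selected w.p.a.1. From now on, $P$, $\psi$ and $x^*=x(g)$ refer to it.

*Step 3: the expansion.* Let $\eta=\min\{s-\ell,1\}>0$ and $Z_N=J^{\ell-1}\hat g(x^*)-J^{\ell-1}g(x^*)$. The maps $\nabla\psi$ and $\nabla g_0$ are $\eta$-Hölder on $B$. By (A.2) and Assumption 5.2,
$$
0=\hat\psi(\hat x)=\nabla P\bigl(J^{\ell-1}g(x^*)\bigr)Z_N+\nabla\psi(x^*)(\hat x-x^*)+O_p(N^{-(1+\eta)/2}),
$$
$$
\hat v-v_0=e_0^\top Z_N+\nabla g_0(x^*)(\hat x-x^*)+O_p(N^{-(1+\eta)/2}).
$$
The matrix $\nabla\psi(x^*)$ is invertible. With $\lambda$ the population counterpart of $\hat\lambda$, we obtain
$$
\hat v-v_0=\lambda^\top Z_N+O_p(N^{-(1+\eta)/2}).\tag{A.3}
$$
Assumption 5.3 gives both Gaussian limits, with $\sigma^2=\lambda^\top V_\ell(x^*)\lambda$. Since $\hat\lambda\xrightarrow{p}\lambda$, it also gives $\hat\sigma\xrightarrow{p}\sigma$. The claim about the endpoints follows.

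*Step 4: coverage.* If $\sigma>0$, apply Slutsky's theorem. If $\sigma=0$, then (A.3) and Assumption 5.4 give $\hat v-v_0=o_p(\tau_N/\sqrt N)$, while $\widehat{se}\ge\tau_N/\sqrt N$. ∎

### A.2 Proof of Theorem 5.7

Part (a) is (A.1) with $b=0$. We prove (b).

*Step 1: the function $h$.* Let $K$ be the middle-thirds Cantor set and let $\delta(t)=\operatorname{dist}(t,K)$. On each removed interval $(t_1,t_2)$, put $\theta(t)=(t-t_1)(t_2-t)/(t_2-t_1)$. Elsewhere put $\theta=\delta$. Then $\delta/2\le\theta\le\delta$. Define
$$h(x)=\int_0^x\theta(t)^{m-1}\,dt.$$
Off $K$ we have $|\theta'|\le1$, $|\theta''|\le1/\delta$ and $\theta'''=0$. Hence
$$
|h^{(j)}|\le C_j\,\delta^{m-j}\quad\text{off }K,\qquad j\ge1.\tag{A.4}
$$
Let $\ell=\lceil m\rceil-1$. By (A.4) and induction on $j$, the derivatives $h^{(j)}$ with $1\le j\le\ell$ exist everywhere, are continuous, and vanish on $K$.

We also have $|h^{(\ell)}(t)-h^{(\ell)}(t')|\le C|t-t'|^{m-\ell}$. When $|t-t'|\le\delta(t)/2$, this follows from the mean value theorem and (A.4) with $j=\ell+1$. Otherwise both $\delta(t)$ and $\delta(t')$ are at most $3|t-t'|$, and it follows from (A.4) with $j=\ell$. Thus $h\in\mathcal H^m\subseteq\mathcal H^s$.

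*Step 2: the minorant.* A subinterval of $\Theta$ of length $L$ contains a triadic interval of length between $L/6$ and $1$, whose open middle third misses $K$. Therefore $h(x')-h(x)\ge c(x'-x)^m$ for $x<x'$. Under $Q_v$, the unique solution is $v$, and
$$r(x)=\max\{v-x,\ h(x)-h(v)\}\ge c|x-v|^m.$$
So $Q_v\in\mathcal Q(s,m)$. In the other direction, $\theta(t)\le|t-v|$ for $v\in K$, which gives $|h(v')-h(v)|\le|v'-v|^m$. The laws of the sample consequently satisfy
$$
\mathrm{TV}(Q_v,Q_{v'})\le\sqrt N\,|v-v'|^m,\qquad v,v'\in K.\tag{A.5}
$$

*Step 3: the lower bound.* Let
$$F_n=\{v\in K\mid Q_v(v\in C_N)\ge1-\alpha-\varepsilon\text{ for all }N\ge n\}.$$
These sets cover $K$. They are closed, by (A.5), the reverse Fatou lemma and the closedness of $C_N$. By Baire's theorem, some $F_n$ contains a neighborhood in $K$ of some point $v$.

For large $N$, let $j$ be the least integer with $2\cdot3^{-j}\le(\varepsilon/\sqrt N)^{1/m}$. Obtain $v'\in K$ by switching the $j$th ternary digit of $v$ between $0$ and $2$. Then $v'\in F_n$ and
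$$\tfrac13(\varepsilon/\sqrt N)^{1/m}<|v-v'|\le(\varepsilon/\sqrt N)^{1/m}.$$
By (A.5), $Q_v(v'\in C_N)\ge1-\alpha-2\varepsilon$. Hence $C_N$ contains both $v$ and $v'$ with $Q_v$-probability at least $1-2\alpha-3\varepsilon$. ∎

### A.3 Proof of Proposition 5.9

(a) Let $\chi$ be a convex $C^\infty$ function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. On $\Theta=[-1,2]$, take $\gamma(W,x)=(x,\chi(x-W))$, where $W$ has any distribution on $\{1,1/2,1/3,\dots\}$. Then $v_0$ is the infimum of the support of $W$.

Suppose that intervals $C_N$ with both properties exist. If the support is infinite, then $v_0=0$ and $\liminf Q(0\in C_N)\ge1-\alpha$. If it is finite, then $v_0>0$ and $\limsup Q(0\in C_N)\le\alpha$. Hence the sets
$$\{Q\mid Q(0\in C_N)\ge\tfrac12\ \ \forall N\ge n\},\qquad\{Q\mid Q(0\in C_N)\le\tfrac12\ \ \forall N\ge n\},\qquad n\ge1,$$
cover the space of distributions. This space is complete in total variation, and the sets are closed. Each set omits either all finitely supported or all infinitely supported distributions. Both kinds are dense, so each set is nowhere dense. This contradicts Baire's theorem.

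(b) Let $\chi\ge0$ now be a $C^\infty$ function with support in $(0,1)$ and maximum $1$. The functions $\chi_n(t)=\chi(n(n+1)t-n)$ are supported in the disjoint intervals $(1/(n+1),1/n)$. For $\omega\in\{0,1\}^{\mathbb N}$, let $W=(W^{(n)})_{n\ge1}$ have independent $\pm1$ coordinates with means $\omega_ne^{-n}$. On $\Theta=[-2,2]^2$, take the objective $0$, the known constraints $\pm x_1\le1$, and
$$\gamma_1(W,x)=x_2^2-\sum_ne^{-\sqrt n}\,W^{(n)}\chi_n(x_1).$$
Every derivative of $\gamma_1$ is bounded. We have $g_1(x)=x_2^2-f(x_1)$ with $0\le f\le1$ and $f=0$ outside $(0,1)$. Since $(|x_2|-\sqrt f)_+^2\le(x_2^2-f)_+$, condition (1.2) holds with $m=2$.

For large $n$, switching $\omega_n$ moves $\mathcal O$ by at least $\delta_n=e^{-(n+\sqrt n)/2}$ in Hausdorff distance. At the sample size $N_n=\lfloor e^{2n}/4\rfloor$, Pinsker's inequality shows that it changes the law of the sample by at most $1/2$ in total variation. Averaged over independent fair choices of the coordinates of $\omega$, any estimator therefore has error at least $\delta_n/2$ with probability at least $1/4$. By the reverse Fatou lemma, the limit superior over $n$ of this probability is at least $1/4$ for some fixed $\omega$. Finally, $\delta_n=N_n^{-1/4-o(1)}$. ∎

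### A.4 Proof of Theorem 5.10

*Step 1: the population run.* Initially $\det\nabla\Psi=1$. After a round, $\det\nabla\Psi(x^*)$ is the nonzero number in (5.1). For $i\in\mathcal I$, the operator $L_i$ is a vector field with $L_ix_i=\det\nabla\Psi$, so it does not vanish at $x^*$. Let $x(t)$ be its integral curve with $x(0)=x^*$.

Suppose that no triple with $n\le\lfloor m\rfloor$ satisfies (5.1). For each active constraint, induction on $n$ gives $L_i^ng_j(x^*)=0$ for $n\le\lfloor m\rfloor+1$. Thus $g_j(x(t))=o(|t|^m)$. The minorant then forces $v_0-g_0(x(t))\ge c'|t|^m$ for some $c'>0$ and all small $t$. In particular $L_ig_0(x^*)=0$. The same induction now gives $v_0-g_0(x(t))=o(|t|^m)$, a contradiction. So every round stops with $n\le m$. The final system $\psi$ has $\psi(x^*)=0$ and $|\det\nabla\psi(x^*)|\ge c$.

*Step 2: the sample run.* All orders in this step are uniform over $\mathcal Q$. A variance calculation in a Sobolev space, followed by the Sobolev embedding, gives $\|\hat g-g\|_{n,\Theta}=O_p(N^{-1/2})$ for every $n$. Hence (A.1) holds uniformly.

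By Step 1, the expressions examined in population runs belong to one finite set of polynomials in the derivatives of $g$. For each of them, the sample value at $\tilde x$ is within $o_p(\tau_N)$ of the population value at $x^*$. By condition 2, the two runs agree w.p.a.1.

The norms $\|\psi\|_{2,\Theta}$ and $\|[\nabla\psi(x^*)]^{-1}\|$ are uniformly bounded. Apply the contraction argument of Section 4 to $[\nabla\psi(x^*)]^{-1}\hat\psi$. It shows that, w.p.a.1, $\hat\psi$ has exactly one zero in a ball of fixed radius around $x^*$, and that this zero is $x^*+O_p(N^{-1/2})$. It is therefore the zero nearest to $\tilde x$.

The expansion (A.3) now holds uniformly with $\eta=1$. Its leading term is an average of i.i.d. variables with bounded third moments and variance $\sigma^2\ge c^2$. The moment bound also gives $\hat\sigma-\sigma=o_p(1)$. The Berry–Esseen theorem yields the uniform claims.

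*Step 3: the classical case.* Suppose that $\Psi$ consists of coordinates and some, but not all, of the active constraints. By linear independence and Cramer's rule, a missing active $g_j$ has $L_ig_j(x^*)\ne0$ for some $i\in\mathcal I$. So the first rounds insert all the active constraints.

In each later round, the active constraints remain zero along the integral curve of $L_i$, and $g_0$ equals the Lagrangian on that curve. The first- and second-order conditions give $L_ig_0(x^*)=0$ and $L_i^2g_0(x^*)<0$. Hence $L_ig_0$ is inserted.

Independence of the active gradients provides sample-feasible points converging to $x^*$, so any sample maximizer $\bar x$ is consistent. W.p.a.1 it satisfies the sample Karush–Kuhn–Tucker conditions and, by strict complementarity, has the same active set as $x^*$. Then $\nabla\hat g_0(\bar x)$ is a combination of the active sample gradients, so the sample versions of all the inserted determinants vanish at $\bar x$. Thus $\hat\psi(\bar x)=0$, and $\bar x=\hat x$ by Step 2. ∎

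## Appendix B. Supporting Lemmas and Proof of Proposition 3.1

In this appendix, *semialgebraic* means defined by finitely many polynomial equations and inequalities with rational coefficients. We use two standard facts (Bochnak, Coste and Roy, 1998, Chapters 2, 5 and 9).

- **Quantifier elimination.** A set defined from semialgebraic sets by Boolean operations and quantifiers over real variables is semialgebraic.
- **Cylindrical decomposition.** Given finitely many semialgebraic subsets of $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into semialgebraic analytic cells such that each given set is a union of cells. The projections of the cells onto the first $n'$ coordinates form such a partition of $\mathbb R^{n'}$.

A cell in $\mathbb R^n$ lies over a cell in $\mathbb R^{n-1}$. It is either the graph of an analytic function or the band between two such functions, where the bounds of a band may be $\pm\infty$. Cells are connected, locally closed analytic submanifolds. Through each point of a cell there is an analytic section over any of its projections onto initial coordinates. To construct it, keep fixed in each band the relative position, the distance to the only finite bound, or the coordinate itself.

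Write $z=(x,(z_\beta)_{|\beta|\le k})\in\mathcal J^k$, with $z_\beta\in\mathbb R^{p+1}$. The components of the order-zero block are $z_{0,0},\dots,z_{0,p}$. Let $\pi:\mathcal J^k\to\mathcal J^{k-1}$ delete the coordinates of order $k$. For $w,u\in\mathbb R^d$, define
$$
G_z(w)=\sum_{|\beta|\le k}z_\beta\frac{(w-x)^\beta}{\beta!},\qquad D(z)u=\Bigl(u,\ \bigl(\textstyle\sum_iu_i\,z_{\beta+e_i}\bigr)_{|\beta|\le k-1}\Bigr),
$$
where $e_i$ is the $i$th unit multi-index. When $z=J^kg(x)$, the polynomial $G_z$ is the Taylor polynomial of $g$ at $x$, and $D(z)$ is the Jacobian of $J^{k-1}g$ at $x$.

Let $\Sigma\subset\mathcal J^k$ be the set of $z$ that satisfy the following two conditions.

- **(S1)** $z_{0,j}\le0$ for $1\le j\le p$.
- **(S2)** For all $C,\eta>0$ there is $\delta>0$ such that, for $\|w-x\|<\delta$,
$$G_{z,j}(w)\le C\|w-x\|^{k+1}\ \text{ for all }j\ge1\quad\Longrightarrow\quad G_{z,0}(w)-z_{0,0}\le\eta\|w-x\|.$$

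By quantifier elimination, $\Sigma$ is semialgebraic. It depends only on $(d,p,k)$.

Call a $C^1$ curve $z(t)$ in $\Sigma$, defined on an open interval around $0$, *admissible* if its base point $x(t)$ satisfies $x'(t)\ne0$ and
$$
(\pi z)'(t)=D(z(t))\,x'(t).\tag{B.1}
$$

**Lemma B.1.** *Along an admissible curve, $z_{0,0}(t)$ is constant, and for each $t_0$,*
$$
G_{z(t_0)}(x(t))=z_0(t)+O(|t-t_0|^{k+1})\qquad\text{as }t\to t_0.\tag{B.2}
$$

*Proof.* Differentiate $G_{z(\tau)}(w)$ in $\tau$ with $w$ fixed. By (B.1), the terms containing $z_\beta'$ with $|\beta|<k$ cancel the terms containing $x'$. This leaves
$$\frac{d}{d\tau}G_{z(\tau)}(w)=\sum_{|\beta|=k}z_\beta'(\tau)\frac{(w-x(\tau))^\beta}{\beta!}.$$
Put $w=x(t)$ and integrate from $t_0$ to $t$. The integrand is $O(|t-t_0|^k)$ and $G_{z(t)}(x(t))=z_0(t)$, which proves (B.2).

By (S1) at $z(t)$, (B.2) and $x'(t_0)\ne0$, we have $G_{z(t_0),j}(x(t))\le C\|x(t)-x(t_0)\|^{k+1}$ for $j\ge1$ and $t$ near $t_0$. Then (S2) at $z(t_0)$ and (B.2) give
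$$z_{0,0}(t)-z_{0,0}(t_0)\le o(|t-t_0|).$$
This holds on both sides of $t_0$, so $z_{0,0}'(t_0)=0$. ∎

Call a semialgebraic, locally closed analytic submanifold $Y\subset\mathcal J^{k-1}$ *good* if it has two properties.

- **(G1)** There is a polynomial map $R$ with rational coefficients such that $R(y)=0$ and $\ker\nabla R(y)=T_yY$ for all $y\in Y$.
- **(G2)** If $z\in\Sigma$, $\pi z\in Y$, $u\ne0$ and $D(z)u\in T_{\pi z}Y$, then some admissible curve has $z(0)=z$ and $x'(0)=u$.

**Lemma B.2.** *Every semialgebraic subset of $\mathcal J^{k-1}$ is a finite disjoint union of good manifolds.*

*Proof.* We use induction on the dimension $e$ of the set, starting from the empty set. It suffices to treat one cell $A$ of dimension $e$, and we may discard semialgebraic subsets of smaller dimension.

*Property (G1).* After a permutation of coordinates, $A$ is the graph of analytic semialgebraic functions $\xi_i(y')$ over a connected open subset of $\mathbb R^e$. The graph of each $\xi_i$ has empty interior in $\mathbb R^{e+1}$, so some nonzero rational polynomial $R_i(y',\xi_i)$ vanishes on it. Choose $R_i$ of least degree in its last variable. This degree is positive because the base is open.

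By minimality, $\partial R_i/\partial\xi_i$ does not vanish identically on the graph. By analyticity, its zero set there has dimension less than $e$. Discard these zero sets. The remainder $A'$ is open in $A$, and on $A'$ the Jacobian of $R=(R_i)$ has rank equal to the codimension of $A$. Thus (G1) holds on $A'$.

*Property (G2).* The set
$$E=\{(z,u)\mid z\in\Sigma,\ \pi z\in A',\ u\ne0,\ \nabla R(\pi z)D(z)u=0\}$$
is semialgebraic. Order the coordinates of $(z,u)$ so that those of $\pi z$ come first. Take a cylindrical decomposition compatible with $E$ and with $\{(z,u)\mid\pi z\in A'\}$. Its projection partitions $A'$ into cells. Discard those of dimension less than $e$. Each remaining cell $Y$ is open in $A'$, so it inherits (G1).

Let $(z,u)$ be as in (G2) for $Y$. It lies in a cell that is contained in $E$ and projects onto $Y$. Take an analytic section $y\mapsto(z(y),u(y))$ of that cell through $(z,u)$. By the definition of $E$, the vector field $y\mapsto D(z(y))u(y)$ is tangent to $Y$. Let $y(t)$ be its integral curve with $y(0)=\pi z$. The curve $z(y(t))$ lies in $\Sigma$, has $x'(t)=u(y(t))\ne0$, and satisfies (B.1). ∎

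**Proof of Proposition 3.1.** Partition $\mathcal J^{k-1}$ into finitely many good manifolds, and let $\mathcal R$ consist of the components of their maps $R$. This set depends only on $(d,p,k)$.

Let $g$ be as in the proposition. Since $\min\{s,k+1\}>m$, Taylor's theorem gives, at every interior point $x$,
$$
g(w)=G_{J^kg(x)}(w)+o(\|w-x\|^m)\qquad\text{as }w\to x.\tag{B.3}
$$

*Step 1: $J^kg(x)\in\Sigma$ for every $x\in\mathcal O$.* Condition (S1) is feasibility. For (S2), let $w\to x$ through points that satisfy its premise. By (B.3), $g_j(w)\le o(\|w-x\|^m)$ for $j\ge1$. Along those $w$ with $g_0(w)>v_0$, we then have $r(w)=o(\|w-x\|^m)$. The minorant gives $\operatorname{dist}(w,\mathcal O)=o(\|w-x\|)$. Since $g_0$ is locally Lipschitz and equals $v_0$ on $\mathcal O$, it follows that
$$g_0(w)-v_0\le o(\|w-x\|).$$
This inequality is trivial for the other $w$. By (B.3) and $m\ge1$, it also holds for the Taylor polynomial of $g_0$.

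*Step 2: undetected directions are tangent to $\mathcal O$.* The map $J^{k-1}g$ is $C^1$. The preimages of the good manifolds partition $\mathcal O$ into finitely many locally closed sets. They cannot all be nowhere dense in $\mathcal O$, and a locally closed set that is somewhere dense has interior. So some nonempty, relatively open set $U\subset\mathcal O$ is mapped into a single good manifold $Y$. With $R$ from (G1), the $C^1$ map $\varphi=R\circ J^{k-1}g$ vanishes on $U$. We claim that
$$
x\in U,\quad\nabla\varphi(x)u=0\quad\Longrightarrow\quad\operatorname{dist}(x+tu,\mathcal O)=o(|t|).\tag{B.4}
$$

To prove this, let $u\ne0$ and $z=J^kg(x)$. The premise says that $\nabla R(\pi z)D(z)u=0$. By Step 1, (G1) and (G2), there is an admissible curve with $z(0)=z$ and $x'(0)=u$. Equations (B.2) and (B.3) give
$$g(x(t))=z_0(t)+o(|t|^m).$$
The objective component of $z_0(t)$ equals $v_0$ by Lemma B.1. Its other components are nonpositive by (S1). Hence $r(x(t))=o(|t|^m)$, and the minorant gives $\operatorname{dist}(x(t),\mathcal O)=o(|t|)$. Since $x(t)=x+tu+o(|t|)$, this proves (B.4).

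*Step 3: a part of $\mathcal O$ is a regular zero set.* Let $x_0$ maximize the rank of $\nabla\varphi$ over $U$, and call this rank $\nu$. Let $\phi$ consist of $\nu$ components of $\varphi$ with independent gradients at $x_0$. By maximality, $\ker\nabla\phi(x)=\ker\nabla\varphi(x)$ for $x\in U$ near $x_0$. We show that every zero of $\phi$ near $x_0$ belongs to $\mathcal O$.

Suppose instead that $w_n\to x_0$, $\phi(w_n)=0$ and $w_n\notin\mathcal O$. Let $x_n$ be a point of the closed set $\mathcal O$ nearest to $w_n$. Then $x_n\to x_0$, so $x_n\in U$ for large $n$. For $u\in\ker\nabla\phi(x_n)$, (B.4) gives
$$\|w_n-x_n-tu\|\ge\|w_n-x_n\|-o(|t|)$$
for $t$ of either sign. Thus $w_n-x_n$ is orthogonal to $\ker\nabla\phi(x_n)$. This is already impossible if $\nu=0$. If $\nu\ge1$, it implies $\|\nabla\phi(x_n)(w_n-x_n)\|\ge c\|w_n-x_n\|$ for large $n$. But $\phi$ is $C^1$, so
$$0=\phi(w_n)-\phi(x_n)=\nabla\phi(x_n)(w_n-x_n)+o(\|w_n-x_n\|),$$
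a contradiction.

*Step 4: the system.* By the implicit function theorem, the zero set of $\phi$ near $x_0$ is a graph over $d-\nu$ of the coordinates, and the Jacobian of $\phi$ in the other $\nu$ coordinates is nonsingular there. Choose a point $x^*$ of this graph, close to $x_0$, whose $d-\nu$ free coordinates are rational. By Step 3, $x^*\in\mathcal O$. The equations $\phi=0$, together with $x_i=x_i^*$ for the free coordinates, have the form (3.1), and $x^*$ is a simple zero of them. If $\mathcal O$ is finite, Step 3 forces $\nu=d$, so no coordinate equations occur. ∎
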